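\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\PT}{\mathcal{P}_{\mathbb{T}}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sL}{\mathscr{L}}

\begin{document}

\title{A Sharp Threshold and a Coherence Dichotomy for Low Multilinear-Rank Tensor Completion by the Sum of Nuclear Norms}
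\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Minimizing the sum of the nuclear norms of the unfoldings is the standard convex model for tensor completion. We study the ratio of random entries that it needs, for a fixed order $N\ge3$ and largest dimension $n$. If all leverage scores of the factor subspaces are at most $n^{-1+1/(20N)}$, exact completion has a sharp threshold. We identify it for each such tensor, including the leading constant, as the value of a deterministic convex program. We then treat coherent tensors of bounded rank. Their leverage scores are $O(1/n)$ except on a bounded number of slices, which carry at most a fixed fraction $\nu<1$ of the energy of each factor direction. The required sampling ratio is $\Theta(1/n)$ if an explicit parameter stays below one, and is a positive constant if it stays above one. In particular, some rank-one $n\times\cdots\times n$ tensors are completed by the sum from $O(n^{N-1})$ entries, although nuclear norm minimization of every single matricization needs $\Omega(n^N)$. No larger gap is possible.
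\vspace{3mm}

\noindent{\bf Keywords:} Multilinear-rank; tensor completion; sum of nuclear norms; phase transition; coherence
\vspace{2mm}

\noindent{\bf AMS subject classifications:} 90C25, 15A69, 15A83, 60B20
\end{abstract}

\section{Introduction}

Color images, videos and many other multi-way data are close to tensors whose unfoldings all have small rank \cite{kb}. Suppose that such a tensor $\cM\in\mathbb{R}^{n_1\times\cdots\times n_N}$ is known only on an index set $\Omega$. The usual model for the missing entries, due to Liu \textit{et al.} \cite{lmwy} and Gandy \textit{et al.} \cite{gry}, is
\begin{equation}\label{snn}
\min_{\cX}\ g(\cX):=\sum_{i=1}^N\|X_{(i)}\|_*\quad\mbox{s.t.}\quad\cX_\Omega=\cM_\Omega .
\end{equation}
Yang, Huang and Li \cite{yhl} solve (\ref{snn}) by a splitting augmented Lagrangian method (SALM). They prove convergence to a solution, and they observe on random tensors that this solution is $\cM$. Their work does not say how many entries are needed for this to happen, or whether the $N$ unfoldings together achieve anything that one of them cannot.

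For matrices, the corresponding theory is well developed. An $n\times n$ matrix of rank $r$ and coherence $\mu$ is recovered by nuclear norm minimization at a sampling ratio of order $\mu r\log^2n/n$ \cite{cr,gross,chen}. The dependence on $\mu$ cannot be avoided under uniform sampling. Chen \textit{et al.} \cite{cbsw} remove it by sampling according to the leverage scores.

For tensors, Tomioka \textit{et al.} \cite{tshk} analyzed the sum of nuclear norms under Gaussian measurements. They also found numerically that the phase transition of (\ref{snn}) scales with a ``normalized rank'', which equals $(N^{-1}\sum_i\sqrt{r_i})^2/n$ when all dimensions equal $n$. Huang \textit{et al.} \cite{hmgw} proved exact completion under incoherence conditions, with logarithmic factors as in the matrix case. Mu \textit{et al.} \cite{mhwg}, following Oymak \textit{et al.} \cite{oymak}, showed that $\Omega(rn^{N-1})$ Gaussian measurements are needed in the worst case, and this many already suffice for one unfolding. The sum is therefore often regarded as no better than its best term. Other methods complete incoherent tensors from far fewer than $n^{N-1}$ entries \cite{yz,ps,xy}. For the model (\ref{snn}) itself, we know of no earlier work that locates the completion threshold of a given tensor, or that covers tensors which are highly coherent in every mode.

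In this paper, $N\ge3$ is fixed, $n=\max_in_i$, and the entries are observed independently with probability $p$. We prove the following.
\begin{itemize}
\item[(a)] To each $\cM$ we attach the value $p_*(\cM)$ of a deterministic convex program. If all leverage scores are at most $n^{-1+1/(20N)}$, then (\ref{snn}) succeeds for $p\ge(1+\varepsilon)p_*$ and fails for $p\le(1-\varepsilon)p_*$, with probability tending to one (Theorem \ref{sharp}). The singular values of $\cM$ are arbitrary. For the random tensors of \cite{yhl}, with comparable dimensions and slowly growing balanced ranks $r_i\gg\log n$, the threshold is asymptotically $(\sum_i\sqrt{r_i}/\sum_i\sqrt{n_i})^2$ (Corollary \ref{random}). For equal dimensions this is the normalized rank, with constant one.

\item[(b)] Suppose that the rank is bounded and that the leverage scores are $O(1/n)$ outside a bounded number of slices. Suppose also that these slices carry at most a fixed fraction $\nu<1$ of the energy of each factor direction. Then the required ratio is $\Theta(1/n)$ or $\Theta(1)$, according as a parameter $\omega$ stays below or above one (Theorem \ref{coherent}). This parameter measures whether (\ref{snn}) can fill in finitely many exceptional fibers from all the other entries.

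\item[(c)] For every $N\ge3$ there are rank-one tensors that (\ref{snn}) completes at ratio $O(1/n)$, while nuclear norm minimization of any matricization needs a constant ratio (Corollary \ref{spike}). This includes the square matricization of \cite{mhwg}. So under entry sampling the sum can be better than its best term by a factor of order $n$.
\end{itemize}
The proofs use a feature that matrices lack. An error term in a dual certificate may be large in one unfolding and small in another, and it can then be moved to the second.

Section 2 fixes notation and quotes the probabilistic tools. Section 3 describes the optimality conditions and defines $p_*$. Section 4 develops the dual certificates, and Section 5 proves the two main theorems. Section 6 applies them to two families of tensors, and Section 7 concludes.

\section{Notation and Preliminaries}

Let $\cT=\mathbb{R}^{n_1\times\cdots\times n_N}$, and let $\cT_\Omega$ be the subspace of tensors supported on $\Omega$. The projection of $\cX$ onto $\cT_\Omega$ is $\cX_\Omega$. We write $X_{(i)}$ for the mode-$i$ unfolding and put $\|\cX\|_{(i)}=\|X_{(i)}\|_2$. The rows of $X_{(i)}$ are \textit{slices} and its columns are \textit{fibers}. An \textit{$(a,b)$-section} is a matrix obtained by fixing all indices except the $a$-th and the $b$-th. The entrywise product is denoted by $\odot$.

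A matrix $A_j$ attached to mode $j$ acts on tensors by $A_j\cX=\cX\times_jA_j$. Matrices attached to different modes commute. For a family $A_1,\ldots,A_N$ we put $A=\prod_jA_j$ and $A_{-i}=\prod_{j\ne i}A_j$. Reading $A_{-i}$ as a Kronecker product, we have $(A\cX)_{(i)}=A_iX_{(i)}A_{-i}^\top$.

For a matrix, $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean norms of the rows. Besides $g$, we use the \textit{slice norm}
\[
s(\cX)=\sum_{i=1}^N\|X_{(i)}\|_{2,1}\ \ge\ g(\cX).
\]
The dual norms of $g$ (see \cite{ts}) and of $s$ are
\[
g^\circ(\cG)=\min_{\sum_i\cG_i=\cG}\ \max_i\|\cG_i\|_{(i)},\qquad
s^\circ(\cG)=\min_{\sum_i\cG_i=\cG}\ \max_i\|G_{i,(i)}\|_{2,\infty}.
\]
In particular, $g^\circ(\cG)\le\|\cG\|_{(i)}$ for every $i$. Constants $C,c>0$ depend only on $N$ unless other arguments are shown, and they may change from line to line.

We quote the matrix Bernstein and Chernoff inequalities, and a theorem on sparse random graphs.

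\begin{lemma}[\cite{tropp}]\label{tropp}
Let $Z_k$ be independent random $d_1\times d_2$ matrices with $\|Z_k\|_2\le B$.
\begin{itemize}
\item[(i)] If $\mathbb{E}Z_k=0$ and both $\sum_k\mathbb{E}Z_kZ_k^\top$ and $\sum_k\mathbb{E}Z_k^\top Z_k$ have norm at most $v$, then $\mathbb{P}(\|\sum_kZ_k\|_2\ge t)\le(d_1+d_2)\exp(-t^2/(2v+2Bt/3))$.
\item[(ii)] If $Z_k\succeq0$ and $\|\sum_k\mathbb{E}Z_k\|_2\le m$, then $\mathbb{P}(\|\sum_kZ_k\|_2\ge(1+t)m)\le d_1\exp(-t^2m/(3B))$ for $0\le t\le1$.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{llv}]\label{llv}
Let $A$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{ij}$. Let $d=m\max p_{ij}$ and $t\ge1$. With probability at least $1-m^{-t}$ the following holds. Delete the edges at any set of at most $10m/d$ vertices, and let $A'$ and $d'$ be the adjacency matrix and the maximal degree of the remaining graph. Then $\|A'-\mathbb{E}A\|_2\le C_0t^{3/2}(\sqrt d+\sqrt{d'})$, where $C_0$ is an absolute constant.
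\end{lemma}

\section{The Completion Problem and Its Threshold}

Let $\cM\ne0$ have multilinear-rank $(r_1,\ldots,r_N)$, and put $r=\max_ir_i$. Let $M_{(i)}=U_i\Sigma_iV_i^\top$ be the compact singular value decompositions, and let $P_i=U_iU_i^\top$. The diagonal entries of the $P_i$ are the \textit{leverage scores}. We write the largest of them as $\kappa/n$. Thus $r\le\kappa$, and $\kappa$ is the usual quantity $\mu r$ when all dimensions and all ranks are equal.

Let $\cE_i$ be the tensor with mode-$i$ unfolding $U_iV_i^\top$, and let $\cE=\sum_i\cE_i$. Define orthogonal projectors $\Pi_i$ on $\cT$ by
\[
(\Pi_i\cX)_{(i)}=(I-U_iU_i^\top)X_{(i)}(I-V_iV_i^\top).
\]
Let $\bT=\bigcap_i\ker\Pi_i$, with orthogonal projector $\PT$. We measure the component of a tensor outside $\bT$ by the seminorm
\[
[\cG]=\min\Big\{\max_i\|\cW_i\|_{(i)}:\ \cG-\PT\cG=\sum_i\cW_i,\ \ \cW_i=\Pi_i\cW_i\Big\}.
\]
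Since $\cM=P\cM$, we have $V_iV_i^\top\preceq P_{-i}$, and so $\cE=P\cE\in\bT$. The known subdifferential of the nuclear norm \cite{watson} then gives
\begin{equation}\label{subdiff}
\partial g(\cM)=\{\cH:\ \PT\cH=\cE,\ [\cH]\le1\}.
\end{equation}
The tensor $\cM$ solves (\ref{snn}) if and only if $\partial g(\cM)$ meets $\cT_\Omega$. Note also that $N\le\|\cE\|_F\le N\sqrt r$, because $\langle\cE,\cM\rangle=g(\cM)\ge N\|\cM\|_F$.

\begin{lemma}\label{structure}
\begin{itemize}
\item[(i)] The projectors $\Pi_i$ commute, and $\PT\preceq\sum_iP_{-i}$.
\item[(ii)] For all $\cG$, we have $[\cG]\le\|\cG\|_F$ and $\max\{[\cG],\|\PT\cG\|_F\}\le2N\sqrt r\,g^\circ(\cG)$.
\item[(iii)] Let $Q_i\succeq P_i$ be orthogonal projectors. Then $Q\cE=\cE$, and $Q$ commutes with $\PT$ and every $\Pi_i$. Moreover, $Q$ does not increase $\|\cdot\|_{(i)}$, $g^\circ$ or $[\,\cdot\,]$.
\end{itemize}
\end{lemma}
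\begin{proof}
(i) For $S\subseteq\{1,\ldots,N\}$, let $\bT_S$ be the range of $\prod_{j\in S}(I-P_j)\prod_{j\notin S}P_j$. These spaces decompose $\cT$ orthogonally. The projector $\Pi_i$ is zero on $\bT_S$ if $i\notin S$. As $V_iV_i^\top\preceq P_{-i}$, it is the identity on $\bT_S$ if $i\in S$ and $|S|\ge2$, and it maps $\bT_{\{i\}}$ into itself. On each $\bT_S$, at most one $\Pi_i$ thus differs from both $0$ and $I$, so the $\Pi_i$ commute. Also $\bT\subseteq\bigoplus_{|S|\le1}\bT_S$, which gives the inequality.

(ii) By (i), $I-\PT=\sum_i\Pi_i\prod_{j<i}(I-\Pi_j)$. This yields $[\cG]\le\|\cG\|_F$. Now let $\cG=\sum_i\cG_i$ attain $g^\circ(\cG)$, and write $\cG=\sum_i\Pi_i\cG_i+\cG'$. Since $\|(I-\Pi_i)\cG_i\|_F^2\le2r\|\cG_i\|_{(i)}^2$, we have $\|\cG'\|_F\le N\sqrt{2r}\,g^\circ(\cG)$. The claim follows from $\PT\cG=\PT\cG'$ and $[\cG]\le g^\circ(\cG)+\|\cG'\|_F$.

(iii) This follows from $(Q\cX)_{(i)}=Q_iX_{(i)}Q_{-i}$, where $Q_i\succeq U_iU_i^\top$ and $Q_{-i}\succeq V_iV_i^\top$.
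\end{proof}

\begin{definition}
The threshold of $\cM$ is
\[
p_*=p_*(\cM)=\min\{s^\circ(\cH)^2:\ \cH\in\partial g(\cM)\}.
\]
\end{definition}
This is a semidefinite program, and it does not involve $\Omega$. Its value has simple bounds.

\begin{proposition}\label{bounds}
Let $\sigma_i$ be the smallest nonzero singular value of $M_{(i)}$, and let $a_i=\|M_{(i)}\|_{2,\infty}$. Then
\[
\frac1n\le p_*\le\frac\kappa n,\qquad
\frac{g(\cM)}{s(\cM)}\le\sqrt{p_*}\le\frac{\sum_i\sigma_i^{-1}}{\sum_ia_i^{-1}} .
\]
\end{proposition}
\begin{proof}
Every $\cH\in\partial g(\cM)$ satisfies $g(\cM)=\langle\cH,\cM\rangle\le s^\circ(\cH)s(\cM)$. Together with $g(\cM)\ge N\|\cM\|_F$ and $s(\cM)\le N\sqrt n\|\cM\|_F$, this gives both lower bounds.

For the upper bounds take $\cH=\cE$. The splitting $\cE=\sum_i\cE_i$ gives $s^\circ(\cE)^2\le\kappa/n$. Next, for all $i,j$ we have $E_{j,(i)}=M_{(i)}B$ with $\|B\|_2=\sigma_j^{-1}$. For $i=j$ take $B=V_j\Sigma_j^{-1}V_j^\top$, and for $i\ne j$ use $\cE_j=\cM\times_jU_j\Sigma_j^{-1}U_j^\top$. Hence $\|E_{(i)}\|_{2,\infty}\le a_i\sum_j\sigma_j^{-1}$. Now split $\cE$ among the modes in proportion to $a_i^{-1}$.
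\end{proof}

Two elementary necessary conditions will serve for comparison.

\begin{proposition}\label{necessary}
\begin{itemize}
\item[(i)] A tensor $\cM\ne0$ solves {\rm(\ref{snn})} with probability at most $np$.
\item[(ii)] Let $M=U\Sigma V^\top$ be a compact singular value decomposition, and let some row of $U$ have squared norm $\ell>0$. Then $M$ minimizes $\|X\|_*$ subject to $X_\Omega=M_\Omega$ with probability at most $p/\ell$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) If $\cM$ is optimal, then $N\|\cM\|_F\le g(\cM)\le g(\cM_\Omega)\le N\sqrt n\|\cM_\Omega\|_F$. Apply Markov's inequality to $\|\cM_\Omega\|_F^2$.

(ii) Let the row be $\mathbf u^\top$, and put $\mathbf v=V\mathbf u/\sqrt\ell$. If $M$ is optimal, some $Y$ supported on $\Omega$ satisfies $\|Y\|_2\le1$ and $YV=U$. The corresponding row of $Y$ has norm at most one, and its inner product with $\mathbf v$ is $\sqrt\ell$. So the unit vector $\mathbf v$ has squared mass at least $\ell$ on the observed positions of this row. The expectation of this mass is $p$.
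\end{proof}

\section{The Dual Certificates}

We begin with a version for (\ref{snn}) of the inexact certificates of Gross \cite{gross}.

\begin{lemma}\label{certificate}
Let $\sK:\bT\to\cT_\Omega$ be linear, with
\[
\|\PT\sK\cZ-\cZ\|_F\le\tfrac12\|\cZ\|_F,\qquad[\sK\cZ]\le K\|\cZ\|_F\qquad(\cZ\in\bT).
\]
If some $\cY\in\cT_\Omega$ satisfies $[\cY]+2K\|\PT\cY-\cE\|_F<1$, then $\cM$ is the unique solution of {\rm(\ref{snn})}.
\end{lemma}
\begin{proof}
The map $\PT\sK$ has an inverse on $\bT$ of norm at most $2$. Put $\cY'=\cY-\sK(\PT\sK)^{-1}(\PT\cY-\cE)$. Then $\cY'\in\cT_\Omega$, $\PT\cY'=\cE$ and $[\cY']<1$. If $\cZ_\Omega=0$, then $\langle\cY',\cZ\rangle=0$, and (\ref{subdiff}) gives
\[
g(\cM+\cZ)-g(\cM)\ge\langle\cE,\cZ\rangle+\sum_i\|(\Pi_i\cZ)_{(i)}\|_*\ge(1-[\cY'])\sum_i\|(\Pi_i\cZ)_{(i)}\|_* .
\]
The right side is positive unless $\cZ\in\bT$. In that case $\cZ=\PT\sK\cZ'$ for some $\cZ'\in\bT$, and $\|\cZ\|_F^2=\langle\sK\cZ',\cZ\rangle=0$.
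\end{proof}

The next lemma approximates a tensor by one supported on $\Omega$. It needs incoherence in two modes only. On each section we argue as in matrix completion on expander graphs \cite{hss,bj}.

\begin{lemma}\label{sections}
Let $L_1,\ldots,L_N$ be orthogonal projectors with diagonal entries at most $\vartheta$. Let $\mathbb S$ be the sum of the ranges of $L_aL_b$ over $a<b$. Suppose that for each $a<b$ there is $\mathcal A^{ab}\in\cT_\Omega$ whose $(a,b)$-sections are all within $\sigma$ of the all-ones matrix in operator norm. Then there is a linear map $\sK_0:\mathbb S\to\cT_\Omega$ with
\[
g^\circ(\sK_0\cG-\cG)\le2^N\sigma\vartheta\|\cG\|_F\qquad(\cG\in\mathbb S).
\]
If all $\mathcal A^{ab}$ equal one tensor $\mathcal A$, then $\sK_0\cG=\mathcal A\odot\cG$.
\end{lemma}
\begin{proof}
Write $\cG=\sum_S\cG_S$ with $\cG_S=\prod_{j\in S}L_j\prod_{j\notin S}(I-L_j)\cG$. For $\cG\in\mathbb S$, only sets with $|S|\ge2$ occur. Fix two elements $a<b$ in each such $S$, and put $\sK_0\cG=\sum_S\mathcal A^{ab}\odot\cG_S$.

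We use Schur's inequality $\|B\odot(XY^\top)\|_2\le\|B\|_2\|X\|_{2,\infty}\|Y\|_{2,\infty}$. It follows by expanding $XY^\top$ over the columns of $X$ and $Y$ and applying the Cauchy--Schwarz inequality. An $(a,b)$-section $G$ of $\cG_S$ satisfies $G=(L_aG)L_b^\top$. So the corresponding section of $\mathcal A^{ab}\odot\cG_S-\cG_S$ has operator norm at most $\sigma\vartheta\|G\|_F$. The mode-$a$ unfolding is the concatenation of these sections. Summing their squared norms gives $\|\mathcal A^{ab}\odot\cG_S-\cG_S\|_{(a)}\le\sigma\vartheta\|\cG_S\|_F$. Finally, sum over $S$.
\end{proof}

Suitable tensors $\mathcal A^{ab}$ are obtained by trimming each section, as in \cite{kmo}.

\begin{lemma}\label{trim}
If $np\ge1$, then with probability $1-O(n^{-2})$ the tensors $\mathcal A^{ab}$ of Lemma \ref{sections} exist with $\sigma=C\sqrt{n/p}$.
\end{lemma}
\begin{proof}
The observed positions of a section form a bipartite graph. Add isolated vertices so that each side has $n$ vertices, and let $d=2np$. The degrees on one side are independent, and each exceeds $8d$ with probability at most $e^{-8d}$. With $k=\lfloor n/d\rfloor+1$, the probability that $k$ of them do so is at most $(en/k)^ke^{-8dk}\le e^{-7n}$. Otherwise, deleting the edges at no more than $2n/d$ vertices leaves maximal degree at most $8d$. Apply Lemma \ref{llv} with $t=N$, and divide the remaining biadjacency matrix by $p$. A union bound over at most $N^2n^{N-2}$ sections finishes the proof.
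\end{proof}

A minimizer in the definition of $p_*$ may have large entries and large rank. We remove both defects at a small cost in the norm $g^\circ$.

\begin{lemma}\label{regular}
Let $0<\gamma,\delta<1$. There are tensors $\cH_i,\cW_i$ and orthogonal projectors $Q_i\succeq P_i$, $1\le i\le N$, such that
\begin{itemize}
\item[(i)] $\|H_{i,(i)}\|_{2,\infty}\le(1+\gamma\sqrt\kappa)\sqrt{p_*}$, and every squared entry of $\cH_i$ is at most $\kappa\,(N\kappa^2\delta^{-4}/n)^N$;
\item[(ii)] ${\rm rank}\,Q_i\le2N\kappa\delta^{-2}$, $\ \cW_i=Q\cW_i=\Pi_i\cW_i$, and $\|\cW_i\|_{(i)}\le1-\gamma$;
\item[(iii)] $g^\circ\big(\sum_i\cH_i-\cE-\sum_i\cW_i\big)\le3N\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Take an optimal splitting of a minimizer in the definition of $p_*$. Combine it with the splitting $\cE=\sum_i\cE_i$, using weights $1-\gamma$ and $\gamma$. This gives
\[
\sum_i\cH_i^0=\cE+\sum_i\cW_i^0,\qquad\cW_i^0=\Pi_i\cW_i^0,\qquad\|\cW_i^0\|_{(i)}\le1-\gamma,
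\]
where the rows of $H^0_{i,(i)}$ have norm at most $(1-\gamma)\sqrt{p_*}+\gamma\sqrt{\kappa/n}$. By Proposition \ref{bounds}, this is at most $(1+\gamma\sqrt\kappa)\sqrt{p_*}$ and also at most $\sqrt{\kappa/n}$. In particular, $\|\cH_i^0\|_F^2\le\kappa$.

We first delete the large slices. Put $\tau=N\kappa^2\delta^{-2}/n$. Let $D_j$ be the coordinate projector that deletes the indices $l$ with $\sum_i\|\mathbf e_l^\top H^0_{i,(j)}\|^2>\tau$. At most $N\kappa/\tau=\delta^2n/\kappa$ indices are deleted, so $\|(I-D_j)U_j\|_2\le\delta$. Since $V_i=P_{-i}V_i$, also $\|(I-D_{-i})V_i\|_2\le(N-1)\delta$. Using $U_i^\top W^0_{i,(i)}=0$ and $W^0_{i,(i)}V_i=0$, we obtain
\[
\|D\cE_i-\cE_i\|_{(i)}\le N\delta,\qquad\|(I-\Pi_i)D\cW_i^0\|_{(i)}\le N\delta .
\]
Therefore
\begin{equation}\label{deleted}
g^\circ\Big(\sum_iD\cH_i^0-\cE-\sum_i\Pi_iD\cW_i^0\Big)\le2N\delta .
\end{equation}

We next truncate the ranks. Let $Q_{ij}$, attached to mode $j$, project onto the left singular vectors of $(D\cH_i^0)_{(j)}$ with singular values above $\delta$. Its rank is at most $\kappa\delta^{-2}$. The rows of $(D\cH_i^0)_{(j)}$ have squared norm at most $\tau$, so the diagonal entries of $Q_{ij}$ are at most $\tau\delta^{-2}$. Put $\cH_i=\prod_jQ_{ij}\,D\cH_i^0$. The entry bound in (i) follows from the Cauchy--Schwarz inequality. The row norms of the mode-$i$ unfolding have not increased, because $Q_{ii}$ truncates a singular value decomposition and the other $Q_{ij}$ act on the right. This proves (i). In the expansion
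\[
D\cH_i^0-\cH_i=\sum_j\Big(\prod_{l<j}Q_{il}\Big)(I-Q_{ij})D\cH_i^0,
\]
the $j$-th term has $\|\cdot\|_{(j)}$ at most $\delta$. Hence $g^\circ(D\cH_i^0-\cH_i)\le\delta$.

Finally, let $Q_j$ project onto the sum of the ranges of $P_j,Q_{1j},\ldots,Q_{Nj}$, and put $\cW_i=Q\Pi_iD\cW_i^0$. Then (ii) holds by Lemma \ref{structure}(iii). Replace $D\cH_i^0$ by $\cH_i$ in (\ref{deleted}), at a cost of $N\delta$, and apply $Q$. Since $Q$ fixes $\cE$ and every $\cH_i$, we get (iii).
\end{proof}

\section{Recovery Results}

\subsection{The Sharp Threshold}

\begin{theorem}\label{sharp}
Let $N\ge3$, $\cM\ne0$ and $0<\varepsilon<1$.
\begin{itemize}
\item[(i)] If $p\le(1-\varepsilon)p_*$, then $\cM$ solves {\rm(\ref{snn})} with probability at most $16N^2\kappa/(\varepsilon^2n)$.
\item[(ii)] If $p\ge(1+\varepsilon)p_*$, $\kappa\le n^{1/(20N)}$ and $n\ge n_0(N,\varepsilon)$, then $\cM$ is the unique solution of {\rm(\ref{snn})} with probability at least $1-1/n$.
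\end{itemize}
\end{theorem}
\begin{proof}
(i) By the minimax theorem and (\ref{subdiff}), there is a deterministic $\cX$ with $s(\cX)\le1$ and
\begin{equation}\label{minimax}
\sqrt{p_*}=\min_{\cH\in\partial g(\cM)}\langle\cH,\cX\rangle=\langle\cE,\cX\rangle-\sum_i\|(\Pi_i\cX)_{(i)}\|_* .
\end{equation}
Hence $\|\Pi_1\cX\|_F\le\langle\cE,\cX\rangle\le s^\circ(\cE)\le\sqrt{\kappa/n}$. Summing over rows gives $\|P_j\cX\|_F\le\sqrt{\kappa/n}\,\|X_{(j)}\|_{2,1}$. Since $\|X_{(1)}V_1\|_F\le\|P_2\cX\|_F$, it follows that
\[
\|\cX\|_F\le\|P_1\cX\|_F+\|P_2\cX\|_F+\|\Pi_1\cX\|_F\le2\sqrt{\kappa/n}.
\]
If $\cM$ is a solution, choose $\cY\in\partial g(\cM)\cap\cT_\Omega$. Then (\ref{minimax}) gives
\[
\sqrt{p_*}\le\langle\cY,\cX\rangle=\langle\cY,\cX_\Omega\rangle\le g(\cX_\Omega)\le s(\cX_\Omega).
\]
By Jensen's inequality, $\mathbb{E}\,s(\cX_\Omega)\le\sqrt p$. Adding an index $\alpha$ to $\Omega$ changes $s(\cX_\Omega)$ by at most $N|x_\alpha|$. So the Efron--Stein inequality bounds its variance by $N^2p\|\cX\|_F^2\le4N^2p\kappa/n$. As $\sqrt{p_*}-\sqrt p\ge\varepsilon\sqrt{p_*}/2$, Chebyshev's inequality proves (i).

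(ii) A unique solution $\cM$ remains the unique solution when $\Omega$ grows. We may therefore take $p=(1+\varepsilon)p_*$, so that $1\le np\le2\kappa$. Put
\[
q=\kappa\log n,\qquad\delta=q^{-3},\qquad\gamma=\frac{\varepsilon}{8\sqrt\kappa}.
\]
For large $n$, the estimates in Steps 1--3 hold together with probability $1-O(n^{-2})$.

\textit{Step 1: the map $\sK$.} Let $\sK\cZ=p^{-1}\cZ_\Omega$. By Lemma \ref{structure}(i), each coordinate tensor $\mathbf e_\alpha$ satisfies $\|\PT\mathbf e_\alpha\|_F^2\le N(\kappa/n)^{N-1}\le N\kappa^2/n^2$. On $\bT$ we have
\[
\PT\sK-I=\sum_\alpha(p^{-1}1_{\alpha\in\Omega}-1)\,\PT\mathbf e_\alpha\otimes\PT\mathbf e_\alpha .
\]
Lemma \ref{tropp}(i), with $B=v=N\kappa^2/n$, shows that this operator has norm at most $1/2$. The same lemma, with $B=n$ and $v=n^2$, shows that all sections of $p^{-1}1_\Omega$ are within $Cn\log n$ of the all-ones matrix. Apply Lemma \ref{sections} with $L_j=P_j$. Here $\bT\subseteq\mathbb S$ by Lemma \ref{structure}(i), because $N-1\ge2$. Since $[\cZ]=0$ for $\cZ\in\bT$, Lemma \ref{structure}(ii) shows that $\sK$ satisfies the hypotheses of Lemma \ref{certificate} with $K=C\kappa^{3/2}\log n$.

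\textit{Step 2: the sampling error in its own mode.} Take $\cH_i,\cW_i,Q_i$ from Lemma \ref{regular}. They do not depend on $\Omega$. Put
\[
\cZ_i=p^{-1}(\cH_i)_\Omega-\cH_i,\qquad\cY=\sum_i(\cH_i+\cZ_i)\in\cT_\Omega .
\]
The entries of $\cZ_i$ are independent and centered. Let $\zeta^2=N^Nq^{14N+1}/n$. By Lemma \ref{regular}(i), the squared entries of $\cH_i$ are at most $\zeta^2n^{1-N}$. So the entries of $\cZ_i$ have modulus at most $\zeta$ and variance at most $\zeta^2n^{2-N}$.

By the binomial tail bound, every fiber contains at most $Cq$ observed entries. Then all columns of $Z_{i,(i)}$ have squared norm at most $Cq\zeta^2\le n^{-1/4}$. The matrix $Z_{i,(i)}Z_{i,(i)}^\top$ is the sum of the outer products of these independent columns. Its expectation is diagonal, with entries at most $m=(1+\varepsilon/8)^2/(1+\varepsilon)$. Replacing each column of squared norm above $n^{-1/4}$ by zero can only decrease this expectation in the semidefinite order. Lemma \ref{tropp}(ii), applied to the truncated columns with $t=\varepsilon/8$, thus gives
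\begin{equation}\label{own}
\|\cZ_i\|_{(i)}^2\le\frac{(1+\varepsilon/8)^3}{1+\varepsilon}\le(1-\varepsilon/8)^2\le(1-\gamma)^2 .
\end{equation}

\textit{Step 3: the sampling error in another mode.} Fix modes $j\ne l$ and a unit vector $\mathbf a\in\mathbb{R}^{n_j}$. The mode-$l$ unfolding of $\cZ_i\times_j\mathbf a^\top$ has at most $n$ rows and $n^{N-2}$ columns. Each of its entries has variance at most $\zeta^2n^{2-N}$. It is a sum of independent centered matrices, one for each entry of $\cZ_i$, and each of these has a single entry of modulus at most $\zeta$. By Lemma \ref{tropp}(i) with $B=\zeta$ and $v=\zeta^2$, its norm is at most $C\zeta\log n$, except with probability $n^{-3}$.

Let $\mathbf a$ run through an orthonormal basis of the range of $Q_j$, which has at most $2Nq^7$ elements. Summing the squared norms, we get
\begin{equation}\label{other}
\|Q_j\cZ_i\|_{(l)}\le Cq^{7N+5}n^{-1/2}\le\delta\qquad\mbox{for all $i$ and all $j\ne l$}.
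\end{equation}
The last inequality holds for large $n$ because $(7N+8)/(20N)<1/2$.

\textit{Step 4: the certificate.} Put $\cW_i'=(I-Q_i)(I-Q_{-i})\cZ_i$, so that
\[
\cZ_i-\cW_i'=Q_i\cZ_i+(I-Q_i)Q_{-i}\cZ_i .
\]
The first term need not be small in mode $i$, but by (\ref{other}) it has norm at most $\delta$ in every other mode. By (\ref{other}) again, the second term has norm at most $\delta$ in mode $i$. Hence $g^\circ(\cZ_i-\cW_i')\le2\delta$.

We have $\cW_i'=\Pi_i\cW_i'$. The mode-$i$ unfoldings of $\cW_i$ and $\cW_i'$ have orthogonal column spaces and orthogonal row spaces. So the norm of their sum is the larger of their norms, and (\ref{own}) gives $\|\cW_i+\cW_i'\|_{(i)}\le1-\gamma$. Thus $\cH=\cE+\sum_i(\cW_i+\cW_i')$ satisfies $\PT\cH=\cE$ and $[\cH]\le1-\gamma$. By Lemma \ref{regular}(iii), $g^\circ(\cY-\cH)\le5N\delta$. Lemma \ref{structure}(ii) now yields
\[
[\cY]+2K\|\PT\cY-\cE\|_F\le1-\gamma+C\delta\kappa^2\log n=1-\frac{\varepsilon}{8\sqrt\kappa}+\frac{C}{\kappa\log^2n}<1
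\]
for large $n$. Lemma \ref{certificate} completes the proof.
\end{proof}

\begin{remark}\rm
The experiments of \cite{yhl} draw $\Omega$ uniformly among the sets of a given size. The threshold is the same in that model, since both events in Theorem \ref{sharp} are increasing in $\Omega$ and $|\Omega|$ is concentrated. By \cite[Theorem 5.1]{yhl}, SALM converges to a solution of (\ref{snn}) if its penalties $\beta^k$ are nondecreasing and $\sum_k1/\beta^k=\infty$. Under the hypotheses of Theorem \ref{sharp}, $p_*$ is therefore also the threshold for convergence of this algorithm to $\cM$.
\end{remark}

\subsection{Coherent Tensors}

We now allow leverage scores of constant size.

\begin{definition}
Let $\kappa_0>0$ and $0\le\nu<1$. Sets $J_i\subseteq\{1,\ldots,n_i\}$, $1\le i\le N$, are $(\kappa_0,\nu)$-exceptional for $\cM$ if, for every $i$, the mode-$i$ leverage scores outside $J_i$ are at most $\kappa_0/n$, and the rows of $U_i$ in $J_i$ form a matrix of squared operator norm at most $\nu$.
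\end{definition}

Fix such sets. Let $F$ consist of the indices $\alpha$ with $\alpha_i\in J_i$ for at least $N-1$ values of $i$. If $|J_i|\le h$ for all $i$, then $F$ is a union of at most $Nh^{N-1}$ fibers. Define
\begin{equation}\label{omega}
\omega=\min\{[\cH]:\ \PT\cH=\cE,\ \cH_F=0\}.
\end{equation}
By (\ref{subdiff}), $\omega\le1$ exactly when $\cM$ solves (\ref{snn}) with only the entries in $F$ missing.

Let $D_j$ now be the coordinate projector that deletes $J_j$. Then $U_j^\top D_jU_j\succeq(1-\nu)I$. Let $L_j$ be the orthogonal projector onto the range of $D_jU_j$. Its diagonal entries are at most $\vartheta=\kappa_0/((1-\nu)n)$. Let $\mathbb S$ be the corresponding space of Lemma \ref{sections}, and put
\[
Q_j=L_j+(I-D_j),\qquad R_j=D_jU_j(U_j^\top D_jU_j)^{-1}U_j^\top,\qquad\sL=\sum_iR_{-i}-(N-1)R .
\]
Each $Q_j$ is an orthogonal projector that commutes with $D_j$ and satisfies $Q_j\succeq P_j$. The map $\sL$ moves a tensor off $F$ without changing its component in $\bT$.

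\begin{lemma}\label{lift}
\begin{itemize}
\item[(i)] $\|\sL\|\le2N(1-\nu)^{-N/2}$ and $\PT\sL=\PT$. For every $\cG$, the tensor $\sL\cG$ lies in $\mathbb S$ and vanishes on $F$. In particular, {\rm(\ref{omega})} is feasible.
\item[(ii)] $\sL\cE=\sum_S(1-|S|)\prod_{j\in S}(R_j-P_j)\,\cE$, and $\|R_j-P_j\|_2^2\le\nu/(1-\nu)$.
\item[(iii)] If $\cH_F=0$, then $Q\cH$ lies in $\mathbb S$ and vanishes on $F$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $P_jR_j=P_j$ and $R_j^\top R_j=U_j(U_j^\top D_jU_j)^{-1}U_j^\top$. These identities give both norm bounds.

(i) We have $P_{-i}R_{-i}=P_{-i}$, and $P_{-i}R_{-k}=P_{-i}R=R_iP_{-i}$ for $k\ne i$. So $P_{-i}\sL=P_{-i}$ for all $i$, and $\PT\sL=\PT$ follows from Lemma \ref{structure}(i). Each term of $\sL$ contains at least $N-1\ge2$ factors $R_j$, and $R_j=L_jR_j=D_jR_j$. Hence $\sL\cG\in\mathbb S$, and $\sL\cG$ vanishes at every index with two or more exceptional coordinates.

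(ii) Since $\cE=P\cE$, each $R_j$ may be replaced by $I+(R_j-P_j)$. After expansion, the set $S$ has coefficient $(N-|S|)-(N-1)$.

(iii) Expand $Q=\prod_j(L_j+(I-D_j))$. A term with at most one factor $L_j$ annihilates $\cH$. Every other term maps into $\mathbb S$ and gives a tensor vanishing on $F$.
\end{proof}

\begin{lemma}\label{transfer}
Let $np\ge1$. On the event of Lemma \ref{trim}, the following holds for every $\cM$ with $(\kappa_0,\nu)$-exceptional sets. If $\PT\cH=\cE$, $\cH_F=0$, $[\cH]<1$ and
\[
np\ge C(N,\nu)\,\frac{r\kappa_0^2\|\cH\|_F^2}{(1-[\cH])^2},
\]
then $\cM$ is the unique solution of {\rm(\ref{snn})}.
\end{lemma}
\begin{proof}
Take $\sK_0$ from Lemma \ref{sections}. By Lemma \ref{structure}(ii), every $\cG\in\mathbb S$ satisfies
\[
\max\{[\sK_0\cG-\cG],\ \|\PT(\sK_0\cG-\cG)\|_F\}\le\eta\|\cG\|_F,\qquad\eta=\frac{C\kappa_0\sqrt r}{(1-\nu)\sqrt{np}} .
\]
Put $\sK=\sK_0\sL$ on $\bT$ and $\cY=\sK_0Q\cH$. Both are defined by Lemma \ref{lift}. By Lemmas \ref{structure} and \ref{lift}, for $\cZ\in\bT$ we have
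\[
\|\PT\sK\cZ-\cZ\|_F\le\eta\|\sL\|\|\cZ\|_F,\qquad[\sK\cZ]\le(1+\eta)\|\sL\|\|\cZ\|_F,
\]
and also $[\cY]\le[\cH]+\eta\|\cH\|_F$ and $\|\PT\cY-\cE\|_F\le\eta\|\cH\|_F$. If $C(N,\nu)$ is large enough, then $10\|\sL\|\,\eta\|\cH\|_F\le1-[\cH]$. Since $\|\cH\|_F\ge\|\cE\|_F\ge1$ and $\|\sL\|\ge1$, Lemma \ref{certificate} applies with $K=2\|\sL\|$.
\end{proof}

\begin{theorem}\label{coherent}
Let $N\ge3$ and $np\ge1$. With probability $1-O(n^{-2})$, the following two statements hold simultaneously for all $\cM\ne0$ with $(\kappa_0,\nu)$-exceptional sets $J_i$.
\begin{itemize}
\item[(i)] If all $|J_i|\le h$, $\omega<1$ and $np\ge C(N,\nu)\,r(r+h)\kappa_0^2/(1-\omega)^2$, then $\cM$ is the unique solution of {\rm(\ref{snn})}.
\item[(ii)] If $\nu\le c/\sqrt r$ and $np\ge Cr^2\kappa_0^2$, then $\cM$ is the unique solution of {\rm(\ref{snn})}, whatever the sizes of the $J_i$.
\end{itemize}
Conversely, the following holds for every $p$ and every fixed $\cM$ with such sets.
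\begin{itemize}
\item[(iii)] If all $|J_i|\le h$ and $\omega>1$, then $\cM$ solves {\rm(\ref{snn})} with probability at most $C(N,\nu,r,h)\,p/(\omega-1)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\cH=\sum_i(\cE_i+\cW_i)$ attain (\ref{omega}), with $\cW_i=\Pi_i\cW_i$ and $\|\cW_i\|_{(i)}\le\omega$. By Lemmas \ref{structure}(iii) and \ref{lift}(iii), $Q\cH$ attains it too. The mode-$i$ unfolding of $Q(\cE_i+\cW_i)$ has norm at most $1$ and rank at most $r+h$. So $\|Q\cH\|_F\le N\sqrt{r+h}$, and Lemma \ref{transfer} applies to $Q\cH$.

(ii) We may assume $\nu\le1/2$. Lemma \ref{lift}(ii) gives $\|\sL\cE-\cE\|_F\le N2^{N+1}\nu\|\cE\|_F$, which is at most $1/2$ if $c$ is small. Hence $[\sL\cE]\le1/2$ and $\|\sL\cE\|_F\le2N\sqrt r$. Apply Lemma \ref{transfer} to $\sL\cE$, regarding the sets as $(\kappa_0,1/2)$-exceptional.

(iii) Suppose that $\cY\in\partial g(\cM)\cap\cT_\Omega$. A tensor $\cX$ supported on one fiber satisfies $\langle\cY,\cX\rangle\le g(\cX)=N\|\cX\|_F$. So every fiber of $\cY$ has norm at most $N$, and $\|\cY_F\|_F^2\le N^3h^{N-1}$. Put $\cG=Q(\cY_F)$ and
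\[
\cH=Q\cY-\cG+\sL\cG=Q(\cY-\cY_F)+\sL\cG .
\]
By Lemmas \ref{structure} and \ref{lift}, $\cH$ is feasible in (\ref{omega}), and
\[
\omega\le[\cH]\le1+(1+\|\sL\|)\|\cG\|_F .
\]
As $\cY_F$ is supported on $\Omega$, we have $\|\cG\|_F^2\le\xi\|\cY_F\|_F^2$, where $\xi=\sum_{\alpha\in\Omega}\|Q\mathbf e_\alpha\|_F^2$. Optimality of $\cM$ therefore forces $\xi\ge c(N,\nu,h)(\omega-1)^2$. But $\mathbb{E}\xi=p\,{\rm rank}\,Q\le p(r+h)^N$, and Markov's inequality gives the claim.
\end{proof}

For fixed $r,\kappa_0,\nu,h$ and $\omega$, the order $p=O(1/n)$ in (i) and (ii) is optimal by Proposition \ref{necessary}(i).

\section{Examples}

\subsection{Random Tensors}

The test problems of \cite{yhl} are $\cM=\mathcal S\times_1G_1\times_2\cdots\times_NG_N$. Here $\mathcal S\in\mathbb{R}^{r_1\times\cdots\times r_N}$ and $G_i\in\mathbb{R}^{n_i\times r_i}$ have independent standard Gaussian entries. We let $n\to\infty$ with $n/\min_in_i$ bounded.

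\begin{corollary}\label{random}
In both cases below, with probability tending to one, $\kappa\le n^{1/(20N)}$ and the stated estimate of the sharp threshold holds.
\begin{itemize}
\item[(i)] If $r\le n^{1/(21N)}$, and $r_i/\log n\to\infty$ and $r_i/\prod_{j\ne i}r_j\to0$ for all $i$, then
\[
p_*=(1+o(1))\left(\frac{\sum_i\sqrt{r_i}}{\sum_i\sqrt{n_i}}\right)^2 .
\]
\item[(ii)] If the ranks are fixed and $r_i\le\prod_{j\ne i}r_j$ for all $i$, then $1\le np_*=O(1)$. At any ratio $p=O(1/n)$, minimizing a single $\|X_{(i)}\|_*$ recovers $\cM$ with probability $o(1)$.
\end{itemize}
\end{corollary}
\begin{proof}
All estimates hold with probability tending to one. We use the standard fact that the singular values of an $m\times k$ standard Gaussian matrix are $(1+o(1))\sqrt m$ when $k/m\to0$. In particular, the mode-$i$ leverage scores are $(1+o(1))/n_i$ times the squared row norms of $G_i$.

(i) The matrices $G_i$ and $S_{(i)}$ have condition number $1+o(1)$. So all nonzero singular values of $M_{(i)}$ are $(1+o(1))\|\cM\|_F/\sqrt{r_i}$. By the chi-square tail bound and $r_i/\log n\to\infty$, all mode-$i$ leverage scores are $(1+o(1))r_i/n_i$. Hence $\kappa=O(r)$, and all rows of $M_{(i)}$ have norm $(1+o(1))\|\cM\|_F/\sqrt{n_i}$. The two bounds on $\sqrt{p_*}$ in Proposition \ref{bounds} now agree asymptotically.

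(ii) The largest mode-$i$ leverage score is $(2+o(1))\log n/n_i$. So $\kappa=O(\log n)$, and Proposition \ref{necessary}(ii) gives the last claim. Let $J_i$ index the rows of $G_i$ with squared norm above a constant $t$. By the law of large numbers, their total leverage tends to $\mathbb{E}(\chi^2_{r_i}1\{\chi^2_{r_i}>t\})$. This is below $c/\sqrt r$ for large $t$. By Theorem \ref{coherent}(ii), with $\kappa_0=O(t)$, completion succeeds at some $p=O(1/n)$. Theorem \ref{sharp}(i) then forces $p_*\le2p$.
\end{proof}

The threshold is not a function of the ranks and the singular values alone. Let all dimensions equal $n$ and let $r=1$. For factors with entries $\pm1$, Proposition \ref{bounds} gives $p_*=1/n$ exactly, that is, one observation per fiber on average. For Gaussian factors, its lower bound gives $np_*\ge\pi/2-o(1)$.

\subsection{Tensors with a Spike}

Let all dimensions equal $n$, fix $0<\nu<1$, and put
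\[
\mathbf f=\frac{(0,1,\ldots,1)^\top}{\sqrt{n-1}},\qquad\mathbf u=\sqrt\nu\,\mathbf e_1+\sqrt{1-\nu}\,\mathbf f,\qquad\cM=\mathbf u\otimes\cdots\otimes\mathbf u .
\]
Let $z$ be the positive root of $8z^3+9z^2=2$, and let $\nu_*=z/(1+z)=0.2879\ldots$.

\begin{corollary}\label{spike}
\begin{itemize}
\item[(i)] For every division of the modes into row modes and column modes, nuclear norm minimization of the resulting matricization recovers $\cM$ with probability at most $p/\nu^{N-1}$.
\item[(ii)] If $\nu\le c$ and $p\ge C/n$, then $\cM$ is the unique solution of {\rm(\ref{snn})} with probability $1-O(n^{-2})$.
\item[(iii)] Let $N=3$. If $\nu<\nu_*$, the conclusion of {\rm(ii)} holds for $p\ge C(\nu)/n$. If $\nu>\nu_*$, then $\cM$ solves {\rm(\ref{snn})} with probability at most $C(\nu)p$.
\end{itemize}
\end{corollary}
\begin{proof}
With $k\le N-1$ row modes, the left singular vector has a squared entry $\nu^k$. So (i) follows from Proposition \ref{necessary}(ii). The sets $J_i=\{1\}$ are $(2,\nu)$-exceptional, and (ii) follows from Theorem \ref{coherent}(ii).

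For (iii) we compute $\omega$. Let $\cH$ be feasible in (\ref{omega}). Then $Q\cH$ is feasible and $[Q\cH]\le[\cH]$. The tensor $Q\cH$ is a combination of $\mathbf f\otimes\mathbf f\otimes\mathbf f$ and the three products with one factor $\mathbf e_1$ and two factors $\mathbf f$. The map $\sL$ fixes these four products, because $R_j\mathbf f=\mathbf f$. In rank one, the range of each $P_{-i}$ lies in $\bT$. Since $R_j=R_jP_j$, this gives $\sL=\sL\PT$. Therefore $Q\cH=\sL Q\cH=\sL\cE$, and $\omega=[\sL\cE]$.

Write $(R_j-P_j)\mathbf u=t\mathbf v$, where $t^2=\nu/(1-\nu)$ and $\mathbf v$ is a unit vector orthogonal to $\mathbf u$. Let $\mathcal B_S$ be the product with factor $\mathbf v$ in the modes of $S$ and $\mathbf u$ in the others. Put
\[
\cX=-3\sum_{|S|\ge2}\Big(1-\frac1{|S|}\Big)t^{|S|}\mathcal B_S,\qquad\cW_i=\Pi_i\cX .
\]
Then $\cW_i$ consists of the terms with $i\in S$. Since $\cE=3\cM$, Lemma \ref{lift}(ii) gives $\sL\cE-\cE=\sum_i\cW_i$. Each $W_{i,(i)}$ has rank one and norm $w$, where $w^2=\frac92t^4+4t^6$. Any other splitting $\sL\cE-\cE=\sum_i\cW_i'$ with $\cW_i'=\Pi_i\cW_i'$ satisfies
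\[
3w^2=\langle\sL\cE-\cE,\cX\rangle=\sum_i\langle\cW_i',\cW_i\rangle\le3w\max_i\|\cW_i'\|_{(i)} .
\]
Hence $\omega=w$. This is below one for $\nu<\nu_*$ and above one for $\nu>\nu_*$. Now apply parts (i) and (iii) of Theorem \ref{coherent}.
\end{proof}

For instance, let $N=3$ and $\nu=1/4$. Then (\ref{snn}) recovers $\cM$ from $O(n^2)$ random entries. A single unfolding needs at least $n^3/8$ entries on average to succeed with probability one half. By Proposition \ref{necessary}(i), this gap has the largest possible order.

\section{Conclusions}

We located the completion threshold of the sum of nuclear norms for every tensor of order at least three whose leverage scores are at most $n^{-1+1/(20N)}$. For tensors of bounded rank with boundedly many exceptional slices, we showed that the required sampling ratio jumps from order $1/n$ to a constant as $\omega$ crosses one. Below this point the model can complete tensors for which nuclear norm minimization of every matricization needs a constant fraction of the entries.

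We have not optimized the exponent $1/(20N)$ in Theorem \ref{sharp}, or the dependence on the rank in Theorem \ref{coherent}. The critical case $\omega=1$ remains open, as does the leading constant of the threshold when some leverage scores are of constant size.

\end{document}
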